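# Clipping to the hint: How simple are contextual bandits with loss predictors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Wei, Luo, and Agarwal (2020): in a contextual bandit with $T$ rounds and a loss predictor of known total squared error $\mathcal E$, the optimal regret is $\Theta(\min\{\sqrt T,\sqrt{\mathcal E}\,T^{1/4}\})$. We show that the upper bound follows in a few lines from unmodified Exp4. Once each loss is clipped to within $\sigma$ of its prediction, an ordinary bandit problem with losses in an interval of length $4\sigma$ remains. The regret is therefore $\mathcal O(\sigma\sqrt T+\mathcal E/\sigma)$, and balancing the two terms gives the rate. This argument also 1) improves the dependence on the numbers of actions and policies; 2) gives the oracle-efficient stochastic result without robust mean estimation; and 3) extends to multiple predictors. All proofs are self-contained, including those of the lower bound and the Exp4 guarantee.

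## 1 Introduction

An online learner is often shown a prediction $m_t$ of the loss vector $\ell_t$ before it acts. In many problems this reduces the regret from order $\sqrt T$ to order $\sqrt{\mathcal E}$, where $\mathcal E=\sum_t\|\ell_t-m_t\|_\infty^2$ (Rakhlin and Sridharan, 2013; Wei and Luo, 2018).

Wei et al. (2020) discovered that contextual bandits behave differently: the optimal rate is $\min\{\sqrt T,\sqrt{\mathcal E}\,T^{1/4}\}$. Their adversarial upper bound combines optimistic mirror descent, a nonstandard stability lemma, variance-reduced estimators, forced exploration, and a remapping of actions. Their oracle-efficient stochastic bound needs a martingale version of Catoni's estimator and a binary search to compute it.

In this paper we reprove this characterization, which consists of their Theorems 1, 4, and 8. We keep their assumptions, use simpler algorithms, and obtain bounds that are at least as strong (Table 1).

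**Table 1.** Regret with one predictor and known $\mathcal E$. There are $K$ actions and $N$ policies, and $d=K\ln N$. A tilde hides factors of $\ln T$.

| | Wei et al. (2020) | This paper |
|---|---|---|
| Lower bound, for $\mathcal E\le\sqrt{KT}$ | $\widetilde\Omega(\sqrt{\mathcal E}(KT)^{1/4})$ | $\frac1{128}\sqrt{\mathcal E}(KT)^{1/4}$ [Theorem 1] |
| Adversarial upper bound | $\mathcal O(\sqrt{d\mathcal E}\,T^{1/4}+d\sqrt{\mathcal E})$ | $4\sqrt{\mathcal E}(dT)^{1/4}$ [Theorem 3] |
| Oracle-efficient i.i.d. upper bound | $\widetilde{\mathcal O}(\sqrt{\mathcal E}(dT)^{1/4}+\sqrt{d\mathcal E})$ | $11\sqrt{\mathcal E}(dT)^{1/4}$ [Theorem 4] |

- (Section 3) One deterministic inequality reduces the problem to contextual bandits *without* predictors. Of the five ingredients listed above, only the remapping is kept. The resulting bound also has the same power of $K$ as the lower bound.
- (Section 4) In the stochastic setting, the same inequality lets $\epsilon$-greedy attain this rate with plain averages and one oracle call per round.
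- (Section 5) As a by-product, we get a short proof of the adversarial bound for multiple predictors.

**Techniques.** The step we add is to clip the *loss itself*, before any importance weighting. The original analysis estimates the losses of the retained actions without bias, and must then cope with rare, very large estimates. Clipping introduces a bias of order $\mathcal E/\sigma$, which is the order that analysis already pays for remapping. In exchange, remapping becomes free and the remaining problem is a standard one.

**Related work.** We know of no proof of the theorem other than the original. From Wei et al. (2020) we take action remapping, the hard instances, the use of $\epsilon$-greedy with a shifted doubly-robust estimator, and the rule for merging several predictors.

The closest precursor of our argument is Cesa-Bianchi and Shamir (2018, Section 3). They study multi-armed bandits in which every loss is *promised* to lie in a known interval. Their black-box reduction redirects arms that cannot be optimal and shifts the losses of the others. Ours is essentially their reduction applied to clipped losses: we enforce the promise ourselves and charge the violations to $\mathcal E$.

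Clipping is also familiar. Cutkosky (2019) clips gradients, and Chen et al. (2021) clip losses toward a prediction, in both cases to handle an unknown range. Bounding truncation bias by a moment is standard in heavy-tailed bandits (Bubeck et al., 2013).

## 2 Problem Description and Lower Bounds

There are $K\ge2$ actions and a class $\Pi$ of $N\ge2$ policies, each mapping contexts to $[K]=\{1,\dots,K\}$. In round $t\in[T]$, the learner sees a context $x_t$ and a prediction $m_t\in[0,1]^K$. It then plays $a_t\in[K]$ and observes only the entry $\ell_t(a_t)$ of a loss vector $\ell_t\in[0,1]^K$.

As in Wei et al. (2020), the triples $(x_t,m_t,\ell_t)$ are either fixed arbitrarily in advance (*adversarial*) or i.i.d. (*stochastic*). In both cases, define
$$
\mathrm{Reg}=\max_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(\pi(x_t))\big),\qquad
\varepsilon_t=\|\ell_t-m_t\|_\infty,\qquad
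\mathcal E=\mathbb E\sum_{t=1}^T\varepsilon_t^2 .
$$
The learner knows a number $V\ge\mathcal E$. Knowing $\mathcal E$ is the special case $V=\mathcal E$. The question is:

**(Q)** *What is the smallest regret that can be guaranteed when $\mathcal E\le V$?*

We begin with the lower bound, which is proved in Appendix A.

**Theorem 1.** *Let $2\le K\le T$ and $V\in[0,T]$. There is a class of $N=\Theta(\sqrt{KT})$ policies such that, in each of the two settings, every algorithm has an environment with $\mathcal E\le V$ and*
$$
\mathrm{Reg}\ge\tfrac1{128}\min\big\{\sqrt V(KT)^{1/4},\ \sqrt{KT}\big\}.
$$

In the upper bounds we assume $V>0$. If $V=0$, playing a minimizer of $m_t$ gives $\mathrm{Reg}\le0$.

**Other notations.** Let $d=K\ln N>1$ and $[z]_+=\max\{z,0\}$. Since $(z-2\sigma)^2\ge0$, we have
$$
[z-\sigma]_+\le\frac{z^2}{4\sigma}\qquad\text{for all } z\in\mathbb R,\ \sigma>0. \tag{1}
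$$

## 3 Algorithms for Adversarial Environments

We first recall what is possible without predictions. For an algorithm that picks actions $b_t$ against losses $y_t\in[0,1]^K$, write
$$
\mathrm{Reg}_y=\max_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\big(y_t(b_t)-y_t(\pi(x_t))\big).
$$
Exp4 (Auer et al., 2002) observes only $x_t$ and $y_t(b_t)$, and it guarantees
$$
\mathrm{Reg}_y\le\sqrt{2dT}. \tag{2}
$$
Appendix B.1 contains the textbook proof.

The usual way to use $m_t$ is to importance-weight the residual $\ell_t-m_t$. The resulting estimates can be very negative, whereas the proof of (2) uses nonnegativity. This is the difficulty that the original analysis confronts.

**Our solution.** We leave Exp4 unchanged and modify its losses. Fix $\sigma>0$, let $a_t^*$ be the first minimizer of $m_t$, and put $c_t=m_t(a_t^*)$. Define
$$
\begin{aligned}
\bar\ell_t(a)&=\text{the point of }[m_t(a)-\sigma,\ m_t(a)+\sigma]\text{ nearest to }\ell_t(a),\\[2pt]
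\phi_t(a)&=\begin{cases}a&\text{if } m_t(a)\le c_t+2\sigma,\\ a_t^*&\text{otherwise,}\end{cases}\\[2pt]
y_t(a)&=\frac{\bar\ell_t(\phi_t(a))-c_t+\sigma}{4\sigma}.
\end{aligned}
$$

> **Algorithm 1: Clipping reduction**
>
> **Parameters:** radius $\sigma>0$, base algorithm $\mathcal B$.
>
> For $t=1,\dots,T$:
> 1. Receive $x_t$ and $m_t$, and ask $\mathcal B$ for an action $b_t$.
> 2. Play $a_t=\phi_t(b_t)$ and observe $\ell_t(a_t)$.
> 3. Compute $y_t(b_t)$ from $m_t$ and $\ell_t(a_t)$, and report it to $\mathcal B$ as the loss of $b_t$.

**Lemma 2.** *In every round, $y_t\in[0,1]^K$, and every action $a$ satisfies*
$$
\ell_t(a_t)-\ell_t(a)\le4\sigma\big(y_t(b_t)-y_t(a)\big)+\big[\ell_t(a_t)-m_t(a_t)-\sigma\big]_++\big[m_t(a)-\ell_t(a)-\sigma\big]_+ .
$$

*Proof.* Since $m_t(\phi_t(a))\in[c_t,c_t+2\sigma]$, we have $\bar\ell_t(\phi_t(a))\in[c_t-\sigma,c_t+3\sigma]$. Thus $y_t(a)\in[0,1]$.

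Remapping never increases a clipped loss, because $\phi_t(a)\ne a$ implies
$$
\bar\ell_t(\phi_t(a))\le c_t+\sigma<m_t(a)-\sigma\le\bar\ell_t(a).
$$
Hence $\bar\ell_t(a_t)-\bar\ell_t(a)\le4\sigma(y_t(b_t)-y_t(a))$. Finally, clipping lowers $\ell_t(a_t)$ by at most the first $[\cdot]_+$ term and raises $\ell_t(a)$ by at most the second. ∎

By (1), each $[\cdot]_+$ term is at most $\varepsilon_t^2/(4\sigma)$. Take $a=\pi(x_t)$, sum over $t$, and take expectations. For any base algorithm and in either setting, this gives
$$
\mathrm{Reg}\le4\sigma\,\mathrm{Reg}_y+\frac{\mathcal E}{2\sigma}. \tag{3}
$$
Substituting (2) proves the upper bound.

**Theorem 3.** *In both settings, Algorithm 1 with Exp4 as its base satisfies $\mathrm{Reg}\le4\sigma\sqrt{2dT}+\mathcal E/(2\sigma)$. With $\sigma=\frac14\sqrt V(dT)^{-1/4}$,*
$$
\mathrm{Reg}\le(2+\sqrt2)\sqrt V(dT)^{1/4}\le4\sqrt V(dT)^{1/4}.
$$

If $\sqrt{2dT}$ is smaller, the learner instead runs Exp4 on the original losses. This guarantees
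$$
\mathrm{Reg}\le\min\big\{4\sqrt V(dT)^{1/4},\ \sqrt{2dT}\big\},
$$
which matches Theorem 1 in $V$, $T$, and $K$, up to constants and the factor $\ln N$ inside $d$. This answers **(Q)**.

## 4 Algorithms for Stochastic Environments

Theorem 3 covers i.i.d. data, but Exp4 stores a weight for every policy. We now access $\Pi$ only through an oracle that maps a list $\mathcal S$ of pairs $(x,w)$, with $w\in\mathbb R^K$, to a policy
$$
\mathrm{ERM}(\mathcal S)\in\operatorname*{argmin}_{\pi\in\Pi}\sum_{(x,w)\in\mathcal S}w(\pi(x)).
$$

The pairs $(x_t,y_t)$ are i.i.d., so we could insert the algorithm of Agarwal et al. (2014) into (3). However, Wei et al. (2020) show that a variant of $\epsilon$-greedy (Langford and Zhang, 2008) is enough, and we recover this conclusion too.

Before acting, the learner can compute the following prediction of $y_t$:
$$
g_t(a)=\frac{m_t(\phi_t(a))-c_t+\sigma}{4\sigma}.
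$$
By the definitions of $\phi_t$ and $\bar\ell_t$,
$$
\tfrac14\le g_t(a)\le\tfrac34,\qquad |y_t(a)-g_t(a)|\le\tfrac14\min\{1,\varepsilon_t/\sigma\}. \tag{4}
$$

> **Algorithm 2: $\epsilon$-greedy as the base algorithm**
>
> For $t=1,\dots,T$, with $\mu_t=\min\{1,\sqrt{d/t}\}$:
> 1. Compute $\pi_t=\mathrm{ERM}(\{(x_s,\hat y_s)\}_{s<t})$.
> 2. Independently draw $\xi_t\sim\mathrm{Bernoulli}(\mu_t)$ and $u_t$ uniform on $[K]$.
> 3. Propose $b_t=u_t$ if $\xi_t=1$, and $b_t=\pi_t(x_t)$ otherwise. Receive $y_t(b_t)$.
> 4. For each $a$, set $\hat y_t(a)=g_t(a)+\frac K{\mu_t}\big(y_t(a)-g_t(a)\big)\mathbf 1[\xi_t=1,\,u_t=a]$.

In (4), the term $\varepsilon_t/\sigma$ controls the variance of $\hat y_t$. The term $1$, which comes from clipping, controls its range. This range bound is what makes a robust mean estimator unnecessary. One exponential-moment calculation (Appendix C) then gives the following.

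**Theorem 4.** *In the stochastic setting, Algorithm 1 with Algorithm 2 as its base makes one oracle call per round and satisfies $\mathrm{Reg}\le18\sigma\sqrt{dT}+3\mathcal E/(2\sigma)$. With $\sigma=\frac14\sqrt V(dT)^{-1/4}$,*
$$
\mathrm{Reg}\le11\sqrt V(dT)^{1/4}.
$$

Apart from the oracle call, each round takes $\mathcal O(K)$ operations and one policy evaluation.

## 5 Algorithms for Multiple Predictors

This section is not needed for the main theorem. Suppose an adversary fixes $M$ predictions $m_t^1,\dots,m_t^M\in[0,1]^K$ for each round, and the learner knows that $\min_i\sum_t\|\ell_t-m_t^i\|_\infty^2\le V$. Following Wei et al. (2020), discard each predictor whose observed error exceeds $V$, and take the minimum of the rest:
$$
\mathcal P_t=\Big\{i:\sum_{s<t}\big(\ell_s(a_s)-m_s^i(a_s)\big)^2\le V\Big\},\qquad m_t(a)=\min_{i\in\mathcal P_t}m_t^i(a). \tag{5}
$$

Their analysis then needs a self-referential choice of the retained actions. Lemma 2 avoids this because its two error terms are one-sided. Underprediction is charged only on the played action, where it is observed. Overprediction can only decrease when we take a minimum. Appendix B.2 gives the details.

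**Theorem 5.** *Algorithm 1 with Exp4, the predictor (5), and $\sigma=\frac14\sqrt{MV}(dT)^{-1/4}$ satisfies $\mathrm{Reg}\le4\sqrt{MV}(dT)^{1/4}+M$.*

Wei et al. (2020) also treat unknown $\mathcal E$ and oracle-efficient learning with multiple predictors. We do not revisit those separate results.

## Appendix A. Proofs for Lower Bounds

The instances and the two cases are those of Wei et al. (2020), up to a shift and constants. We use Cauchy–Schwarz in place of Freedman's inequality. This handles both settings together and does not require $T$ to be large.

*Proof of Theorem 1.* Put
$$
h=\sqrt{KT},\qquad n=\lfloor\sqrt{T/K}\rfloor,\qquad J=[n]\times\{2,\dots,K\},\qquad\delta=\tfrac14\min\{1,\sqrt{V/h}\}.
$$
Then $2\le h\le T/n\le2h$ and $h/4\le|J|\le h$.

Contexts lie in $[n]$. They are i.i.d. uniform in the stochastic setting and cycle through $[n]$ in the adversarial one. The number $S_i$ of rounds with context $i$ is thus either binomial with mean $T/n$, or a constant within $1$ of $T/n$. In both cases,
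$$
h/2\le\mathbb ES_i\le3h,\qquad\mathbb ES_i^2\le2(\mathbb ES_i)^2 .
$$

Policy $\pi_0$ always plays action $1$. For $j=(i,k)\in J$, policy $\pi_j$ plays $k$ on context $i$ and $1$ elsewhere. So $N=|J|+1=\Theta(h)$.

The prediction is always $(\delta,2\delta,\dots,2\delta)$. In environment $0$ it is exact. In environment $j=(i,k)$ it is exact except that action $k$ has loss $0$ on context $i$, so $\mathcal E=4\delta^2\,\mathbb ES_i\le V$. Let $A_j$ be the event that the learner ever plays $k$ on context $i$. Subscripts on $\mathbb P$ and $\mathbb E$ indicate the environment.

*Case 1: $\mathbb P_0(A_j)>1/8$ for every $j$.* In environment $0$, each play of an action other than $1$ costs $\delta$ against $\pi_0$. Hence
$$
\mathrm{Reg}\ge\delta\sum_{j\in J}\mathbb P_0(A_j)\ge\frac{\delta h}{32}.
$$

*Case 2: $\mathbb P_0(A_j)\le1/8$ for some $j=(i,k)$.* Run the learner in environments $0$ and $j$ with the same contexts and internal randomness. The runs agree until $k$ is played on context $i$, so $S_i\mathbf 1[A_j^c]$ has the same value in both. In environment $j$, policy $\pi_j$ is optimal in every round, and on context $i$ every other action is worse by at least $\delta$. By Cauchy–Schwarz, the regret there satisfies
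$$
\mathrm{Reg}\ge\delta\,\mathbb E_0\big[S_i\mathbf 1[A_j^c]\big]\ge\delta\Big(\mathbb ES_i-\sqrt{\mathbb ES_i^2\cdot\mathbb P_0(A_j)}\Big)\ge\frac\delta2\,\mathbb ES_i\ge\frac{\delta h}4 .
$$

In either case, some environment has $\mathrm{Reg}\ge\delta h/32=\frac1{128}\min\{h,\sqrt{Vh}\}$. ∎

## Appendix B. Omitted Details for Adversarial Environments

### B.1 Proof of Eq. (2)

This is the standard argument (Bubeck and Cesa-Bianchi, 2012, Theorem 4.2). It allows $(x_t,y_t)$ to be random and to depend on earlier rounds.

Exp4 gives policy $\pi$ the weight $\exp(-\eta\sum_{s<t}\hat y_s(\pi(x_s)))$. Let $W_t$ be the total weight, and let $p_t(a)$ be the fraction of it on policies with $\pi(x_t)=a$. The algorithm draws $b_t\sim p_t$ and sets $\hat y_t(a)=\mathbf 1[a=b_t]\,y_t(b_t)/p_t(b_t)$.

Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and then $\ln(1+z)\le z$, we get
$$
\ln\frac{W_{t+1}}{W_t}=\ln\sum_ap_t(a)e^{-\eta\hat y_t(a)}\le-\eta\,y_t(b_t)+\frac{\eta^2}{2p_t(b_t)} .
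$$
Now $W_1=N$, and $W_{T+1}$ is at least the final weight of any $\pi$. Summing over $t$ therefore gives
$$
\sum_ty_t(b_t)-\sum_t\hat y_t(\pi(x_t))\le\frac{\ln N}\eta+\frac\eta2\sum_t\frac1{p_t(b_t)} .
$$
Conditionally on the past and on $(x_t,y_t)$, the mean of $1/p_t(b_t)$ is at most $K$. The conditional mean of $\hat y_t(\pi(x_t))$ is $y_t(\pi(x_t))$, because $p_t(\pi(x_t))>0$. Thus $\mathrm{Reg}_y\le\frac{\ln N}{\eta}+\frac{\eta KT}{2}$, and $\eta=\sqrt{2\ln N/(KT)}$ gives (2). ∎

### B.2 Proof of Theorem 5

The vector $y_t$ is determined before $b_t$ is drawn, so (2) applies. It remains to sum the two $[\cdot]_+$ terms of Lemma 2 with $a=\pi(x_t)$.

The first term is at most $\sum_{i\in\mathcal P_t}[\ell_t(a_t)-m_t^i(a_t)-\sigma]_+$. Predictor $i$ contributes at most $1$ in the last round in which it belongs to $\mathcal P_t$. By (1) and (5), it contributes at most $V/(4\sigma)$ over all earlier rounds.

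The best predictor $i^*$ is never discarded, so $m_t\le m_t^{i^*}$ coordinatewise. By (1), the second terms sum to at most $V/(4\sigma)$. Altogether,
$$
\mathrm{Reg}\le4\sigma\sqrt{2dT}+\frac{(M+1)V}{4\sigma}+M .
$$
Using $M+1\le2M$ and substituting $\sigma$ proves the claim. ∎

## Appendix C. Omitted Details for Stochastic Environments

*Proof of Theorem 4.* Let $\pi^*$ minimize $\mathbb E\,y_1(\pi(x_1))$ over $\Pi$, and define
$$
\Delta(\pi)=\mathbb E\big[y_1(\pi(x_1))-y_1(\pi^*(x_1))\big]\in[0,1],\qquad Z_s(\pi)=\hat y_s(\pi^*(x_s))-\hat y_s(\pi(x_s)).
$$
For fixed $\pi$, the variable $Z_s(\pi)$ depends only on $(x_s,m_s,\ell_s,\xi_s,u_s)$. These variables are therefore independent across $s$, and each has mean $-\Delta(\pi)$.

Fix $t\ge d$ and $s\le t$. Put $\lambda=\mu_t/K$, so that $\lambda\le\mu_s/K\le\frac12$. By (4), $Z_s(\pi)$ is the sum of two terms:

- a difference of entries of $g_s$, of size at most $\frac12$;
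- a correction of size at most $\frac K{4\mu_s}\min\{1,\varepsilon_s/\sigma\}$, which is nonzero with probability at most $2\mu_s/K$ given $(x_s,m_s,\ell_s)$.

Hence $\lambda|Z_s(\pi)|\le1$. Since $\mathbb E\varepsilon_s^2=\mathcal E/T$, we also have
$$
\mathbb EZ_s(\pi)^2\le\frac12+2\cdot\frac{2\mu_s}K\cdot\frac{K^2}{16\mu_s^2}\cdot\frac{\mathcal E}{\sigma^2T}\le\frac12+\frac{\mathcal E}{4\lambda\sigma^2T}=:v .
$$
The inequality $e^z\le1+z+z^2$ for $|z|\le1$ now gives $\mathbb Ee^{\lambda Z_s(\pi)}\le e^{-\lambda\Delta(\pi)+\lambda^2v}$.

The oracle's choice satisfies $\sum_{s\le t}Z_s(\pi_{t+1})\ge0$. By Jensen's inequality and independence,
$$
e^{\lambda t\,\mathbb E\Delta(\pi_{t+1})}\le\mathbb E\,e^{\lambda t\Delta(\pi_{t+1})}\le\sum_{\pi\in\Pi}\mathbb E\exp\Big(\lambda t\Delta(\pi)+\lambda\sum_{s\le t}Z_s(\pi)\Big)\le Ne^{\lambda^2vt}.
$$
Take logarithms and use $\frac{\ln N}{\lambda t}=\frac d{\mu_tt}=\mu_t$ and $K\ge2$ to obtain
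$$
\mathbb E\Delta(\pi_{t+1})\le\frac{\ln N}{\lambda t}+\lambda v\le\frac54\mu_t+\frac{\mathcal E}{4\sigma^2T}.
$$
The final bound also holds for $1\le t<d$, because then $\mu_t=1$.

The expected regret of $b_t$ against $\pi^*$ in round $t$ is at most $\mu_t+(1-\mu_t)\mathbb E\Delta(\pi_t)$. Since $\mu_1=1$ and $\sum_{t\le T}\mu_t\le2\sqrt{dT}$,
$$
\mathrm{Reg}_y\le\frac94\sum_{t=1}^T\mu_t+\frac{\mathcal E}{4\sigma^2}\le\frac92\sqrt{dT}+\frac{\mathcal E}{4\sigma^2}.
$$
By (3), $\mathrm{Reg}\le18\sigma\sqrt{dT}+3\mathcal E/(2\sigma)$. For the stated $\sigma$, this is at most $\frac{21}2\sqrt V(dT)^{1/4}$. ∎
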